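# Can one random label make pseudo labeling effective?

Claude

*Autonomous unpublished manuscript*

## Abstract

Min, Ge and Tai (2022) study iterated pseudo labeling through a modified algorithm that replaces $m$ of the $N$ pseudo labels by random labels in every round. They regard this step as harmless when $m\ll N$. We ask what it does, and answer for linear classifiers trained with the unregularized logistic loss.

With fresh inputs and no random labels, the iterates never concentrate at a new classifier. With even one random label per round, they follow a deterministic gradient flow on the time scale $N/m$. The flow decreases the product of the density on the decision boundary and the mean distance to it. For two Gaussian classes with any common covariance, it leads every teacher better than chance to the Bayes classifier. The final excess error has order $1/\sqrt{Nm}$, and we compute its constant. When one pool of inputs is reused, the same flow appears once $m$ is polynomially larger than $N^{1/3}$, and this exponent is sharp in the plane.

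## 1 Introduction

Pseudo labeling trains a student on the predictions of a teacher and then makes the student the next teacher. A student that fits these predictions perfectly has also copied their mistakes. Any improvement must therefore come from some other part of the procedure. We show that it can come from a step that was introduced only for the sake of a proof.

### 1.1 Pseudo labeling with random labels

To apply the generalization bound of Garg et al. (2021), Min et al. (2022, Algorithm 2) randomize a few pseudo labels in each round. We study their algorithm for the classifiers $x\mapsto\operatorname{sign}(\theta\cdot x)$, where $\theta\in\mathbb R^d$ is a unit vector. Let $\ell(u)=\log(1+e^{-u})$.

> **Algorithm 1.** Start from a teacher $\theta_0$. For $t=0,1,\dots$:
> 1. Take $N$ inputs $x_i$ and set $y_i=\operatorname{sign}(\theta_t\cdot x_i)$.
> 2. Choose $m$ distinct indices uniformly and replace their labels by fair coin flips.
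> 3. Let $\theta_{t+1}$ be the direction of the minimizer of $\sum_i\ell(y_i\,w\cdot x_i)$. If the data are separable, take the maximum margin direction.

For points in general position, exactly one case of Step 3 applies. Both describe the limiting direction of gradient descent (see Soudry et al., 2018, for the separable case). The inputs are either a *fresh batch* in each round or, as in Min et al., one *reused pool*. Batches are fresh until Section 7.

### 1.2 Insight

Without Step 2, the student is determined by a few points within distance about $1/N$ of the teacher's boundary. At that scale the density is almost constant, so sampling noise competes on equal terms with any preference for low density.

Now flip one label. The flipped point costs a student of norm $r$ about $r$, while the points near the boundary cost about $N/r$. The student therefore has norm about $\sqrt N$, and about $\sqrt N$ points determine its boundary. This is enough to sense the slope of the density. The effect in one round is small, but it accumulates faster than the noise.

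Our contributions are the following.

- For $m=0$, the iterates need order $N^2$ rounds to move, and they never concentrate at any direction other than $\theta_0$ (Theorem 4.1).
- For $1\le m\le N^{1-\gamma}$, they follow an explicit gradient flow, for every smooth, positive, light-tailed input density (Theorem 5.3).
- For Gaussian classes we find the exact convergence rate and the asymptotically exact final error (Theorem 6.1).
- On a reused pool, the critical number of random labels is $N^{1/3}$. We prove sufficiency in every dimension and sharpness in the plane (Theorem 7.1).

Each result is stated after the derivation that proves it.

## 2 Related work

### 2.1 Theory of pseudo labeling

Oymak and Gulcu (2020) and Kumar et al. (2020) observe that an unregularized student may simply reproduce its teacher. Chen et al. (2020) and Frei et al. (2022) obtain improvement under mixture models by controlling the norm of the student. These are the closest convergence results to ours. Wang et al. (2022) bound the error accumulated over many rounds.

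More recently, Wu et al. (2026) study the balance between denoising and forgetting. Cui and Lu (2026) characterize two successive fits in high dimension, and Dang et al. (2026) analyze a ridge-regularized logistic student. Our results need no explicit regularizer, and our limit theorem needs no mixture model. To our knowledge, the effect of a bounded number of random labels, the rate $1/\sqrt{Nm}$ and the threshold $N^{1/3}$ are new.

### 2.2 Label noise and low-density separation

Random relabeling is a known regularizer (Xie et al., 2016). The reduction of flipped logistic labels to a linear term appears in Patrini et al. (2016). Blanc et al. (2020) show that label noise causes a slow drift among the minimizers of a fixed supervised problem. In our setting the labels themselves drift.

The principle that smoothing followed by thresholding shrinks a boundary goes back to Merriman et al. (1992). Ben-David et al. (2009) study the hyperplane of lowest density. The quantity minimized here has an extra factor that makes it invariant under linear changes of coordinates. Our passage from one round to a flow is the usual ODE method (Benaïm, 1999).

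## 3 Preliminary

### 3.1 Notation and general assumption

**Assumption 3.1.** The dimension $d\ge2$ is fixed. Inputs are independent, with a positive $C^2$ density $p$. The density and its first two derivatives are bounded by $C_0e^{-c_0|x|}$.

Fix $\gamma>0$. We always assume $m\le N^{1-\gamma}$ and write $h=m/N$. Asymptotic statements refer to $N\to\infty$ and are uniform in $m$. One-round estimates are also uniform in the teacher. Constants $c,C$ may depend on $p$ and $\gamma$, and $\tilde O$ hides powers of $\log N$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-k})$ for every $k$. For example, $\max_i|x_i|\le\log^2N$ w.o.p. The variables we integrate have polynomially bounded moments, so such failures contribute negligibly to expectations.

Let $\sigma(u)=1/(1+e^{-u})$, and define

$$\rho(\theta)=\int_{\theta^\perp}p(v)\,dv,\qquad M(\theta)=\mathbb E|\theta\cdot x|,\qquad G(\theta)=\int_{\theta^\perp}vv^\top p(v)\,dv .$$

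The matrix $G$ is uniformly positive definite on $\theta^\perp$, and we invert it there. With $\nabla$ the gradient on the sphere, put

$$J=\rho M,\qquad F=-\frac M2\,G^{-1}\nabla\log J. \tag{1}$$

Rotating $\theta^\perp$ to a fixed hyperplane and differentiating under the integral shows that $\rho,M,G$ are $C^2$. Hence $F$ is Lipschitz. Let $\Theta$ solve $\dot\Theta=F(\Theta)$ with $\Theta(0)=\theta_0$. Along this flow, $J$ decreases strictly except at critical points.

### 3.2 Coordinates at the boundary

Consider one round with teacher $\theta$ and student $\theta^+$. Let $\Delta$ be the projection of $\theta^+$ on $\theta^\perp$, so that

$$\theta^+-\theta=\Delta-\tfrac12|\theta^+-\theta|^2\,\theta. \tag{2}$$

Write $z_i=\operatorname{sign}(\theta\cdot x_i)x_i=s_i\theta+v_i$, with $s_i>0$ and $v_i\perp\theta$. Let $\varepsilon_i\in\{0,1\}$ indicate that Step 2 flips label $i$. Put

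$$K=\sum_i\varepsilon_i\sim\operatorname{Bin}(m,\tfrac12),\qquad b=\sum_i\varepsilon_is_i .$$

Since $\ell(-u)=\ell(u)+u$, the training loss is

$$\mathcal L(w)=\sum_i\ell(w\cdot z_i)+w\cdot\sum_i\varepsilon_iz_i .$$

Replacing $x_i$ by $-x_i$ leaves $z_i$ unchanged, so we may assume that $p$ is even. Then $z=(s,v)$ has density $q(s,v)=2p(s\theta+v)$, and

$$\mathbb Es=M,\qquad \mathbb Ev=\nabla M,\qquad \int v\,\partial_sq(0,v)\,dv=-2\nabla\rho .$$

The last identity holds because rotating $\theta$ toward a unit vector $e\perp\theta$ moves $v\in\theta^\perp$ with velocity $-(v\cdot e)\theta$.

The function $q_-(s,v)=q(s,v)-q(s,-v)$ vanishes at $s=0$. Let $A=A(\theta)$ be the least number with $|\partial_s^jq_-|\le Ae^{-c_0|z|}$ for $j=0,1,2$. It is bounded in $\theta$, and its size will matter only in Section 6. Since $\int vq\,dv=\frac12\int vq_-\,dv$, Taylor's formula gives

$$|q_-|\le CAs\,e^{-c_0|z|},\qquad \int vq(s,v)\,dv=-2s\nabla\rho+O(As^2),\qquad |\nabla\rho|\le CA. \tag{3}$$

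Using $\int_0^\infty u\,\sigma(-u)\,du=\pi^2/12$, we obtain for $r\ge1$

$$N\,\mathbb E[v\,\sigma(-rs)]=-\frac{\pi^2N}{6r^2}\nabla\rho+O(AN/r^3). \tag{4}$$

### 3.3 Three tools

**A reflection coupling.** Independently mark each point as *balanced* with probability $\min\{1,q(s,-v)/q(s,v)\}$, and as *unbalanced* otherwise. Balanced points have density $\min\{q(s,v),q(s,-v)\}$. Unbalanced points have density at most $|q_-|$.

Replace $v_i$ by $-v_i$ at the unbalanced points, and denote quantities for this new sample by a superscript $\circ$. Reflecting the whole new sample amounts to reflecting only the balanced points of the original, which preserves its law. Reflecting a whole sample also negates $\Delta$. Thus, for any event $\mathcal G$ determined by the $s_i$ and $\varepsilon_i$,

$$2\,\mathbb E[\Delta;\mathcal G]=\mathbb E[\Delta-\Delta^\circ;\mathcal G]. \tag{5}$$

**Locating a separator.** Take a $\frac14$-net $\{e_j\}$ of bounded size in the unit sphere of $\theta^\perp$. Let

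$$B_j(R)=\{s\le R,\ |v+e_j|\le\tfrac14\}.$$

For $R\le1$, a point is balanced and lies in $B_j(R)$ with probability at least $cR$.

Suppose that $w=w_0\theta+\alpha$ is a unit vector with $\alpha\perp\theta$, and that every $B_j(R)$ contains a point with $w\cdot z\ge0$. One of these points has $\alpha\cdot v\le-|\alpha|/2$. Hence

$$w_0>0,\qquad |\alpha|\le2R,\qquad w\cdot z\le R\ \text{ at that point}. \tag{6}$$

**Sums near the boundary.** Fix a $C^1$ function $f(u,v)$, $u\ge0$, that is bounded together with its first derivatives by $C(1+|v|)^3e^{-u/4}$. For $1\le r\le N$, the sum $\sum_if(rs_i,v_i)$ has variance $O(N/r)$. After truncation at $|x|\le\log^2N$, Bernstein's inequality bounds its deviation by $\tilde O(\sqrt{N/r})$ w.o.p.

Take a union bound over an $N^{-10}$-net of pairs $(\theta,r)$. Moving to the nearest net point changes a summand by $O(N^{-8})$, unless its pseudo label changes. A label can change only within distance $N^{-9}$ of a net hyperplane, and w.o.p. each such slab contains at most $\log^2N$ points. The expectation changes by $O(1)$. Finally, $|q(s,v)-2p(v)|\le Cs\,e^{-c_0|v|}$. This proves the following lemma.

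**Lemma 3.2.** *W.o.p., simultaneously for all $\theta$ and $1\le r\le N$,*

$$\sum_if(rs_i,v_i)=N\,\mathbb Ef(rs,v)+\tilde O\big(\sqrt{N/r}\big).$$

*Moreover,*

$$N\,\mathbb Ef(rs,v)=\frac{2N}r\int_0^\infty\!\!\int_{\theta^\perp}f(u,v)p(v)\,dv\,du+O(N/r^2).$$

## 4 Pseudo labeling without random labels

Let $m=0$, so that the student maximizes the margin. Let $R$ be the least number such that every $B_j(R)$ contains a balanced point. Then $\mathbb P(R>u/N)\le Ce^{-cu}$ for $u\le N$. By (6),

$$\mathbb E|\theta^+-\theta|^2\le C/N^2,\qquad |\theta^+-\theta|=\tilde O(1/N)\ \text{ w.o.p.} \tag{7}$$

Next we bound the mean step. If $R\le\frac14$, then (6) shows that the margin is at most $R$ and that every support vector has $s\le4R(1+|v|)$. This holds for both coupled samples. If no unbalanced point lies in this region, both students equal the maximum margin direction of the balanced points. In any case $|\Delta-\Delta^\circ|\le4R$.

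Sum over the possible unbalanced point, and let $R'$ be the value of $R$ for the other $N-1$ points. By (3) and (5),

$$|\mathbb E\Delta|\le CN\,\mathbb E[R'^3;R'\le\tfrac14]+Ce^{-cN}=O(N^{-2}).$$

Together with (2) and (7), this gives

$$|\mathbb E(\theta^+-\theta)|\le C/N^2. \tag{8}$$

For a lower bound on the noise, fix a unit vector $e\perp\theta$. With probability at least $c$, exactly one point has $s\le4(1+|v|)/N$, and this point satisfies $s\le1/N$, $|v|\le1$ and $v\cdot e\ge\frac12$. On this event, the direction of $\theta+4e/N$ has margin at least $1.9/N$ for large $N$. So does the student, and evaluating it at the distinguished point gives $|\Delta|\ge0.9/N$. Hence $\mathbb E|\theta^+-\theta|^2\ge c/N^2$.

Now fix a unit vector $\theta^*$ and put $u_t=\mathbb E|\theta_t-\theta^*|^2$. Expanding the square gives

$$\frac{c-2C\sqrt{u_t}}{N^2}\le u_{t+1}-u_t\le\frac{5C}{N^2}.$$

Thus $u_t$ increases whenever it is below $(c/2C)^2$, and it never drops by more than $4C/N^2$ in one round. We have proved the following.

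**Theorem 4.1.** *Let $m=0$. There are $c,C>0$ such that, for all large $N$, all $t$ and all unit vectors $\theta^*$,*

$$\mathbb E|\theta_t-\theta_0|^2\le\frac{Ct}{N^2},\qquad \mathbb E|\theta_t-\theta^*|^2\ge\min\{|\theta_0-\theta^*|^2,\ c\}.$$

Neither large batches nor a well-chosen number of rounds can make the iterates converge to a target other than $\theta_0$.

## 5 Effectiveness analysis

Now let $m\ge1$. The main difficulty is that, for bounded $m$, a step has typical size $N^{-3/4}$ while its mean has order $N^{-1}$. The reflection coupling will cancel the larger term exactly.

### 5.1 The student in one round

We first work on the event $\mathcal G=\{N^{-2/3}\le b\le m\log^2N\}$. Define

$$r=\pi\sqrt{\frac{N\rho}{6b}},\qquad n=\frac Nr,\qquad \eta=\frac1{\sqrt n}+\frac1r .$$

Then $b\asymp n/r$ and $\eta\le N^{-c}$. Given $K\ge\log^2N$, Chernoff's bound gives $b\ge cK$ w.o.p. Therefore, w.o.p.,

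$$K=\tilde O(1+b),\qquad \max_i|x_i|\le\log^2N. \tag{9}$$

Parametrize $w=r(1+\tau)\theta+\alpha$ by $\xi=(\tau,\alpha)\in\mathbb R\times\theta^\perp$. At $\xi=0$,

$$-\partial_\tau\mathcal L=\sum_irs_i\,\sigma(-rs_i)-rb,\qquad -\partial_\alpha\mathcal L=g:=\sum_iv_i\big(\sigma(-rs_i)-\varepsilon_i\big).$$

By Lemma 3.2, the first sum has leading term $\pi^2\rho n/6$, which equals $rb$ by the choice of $r$. With (4) and (9), both derivatives are $\tilde O(\sqrt n+b)=\tilde O(n\eta)$.

For $|\xi|\le1/(2\log^2N)$ we have $w\cdot z_i\ge(rs_i-1)/2$. Since $|\ell'''(u)|\le e^{-u}$, Lemma 3.2 bounds the third derivatives of $\mathcal L$ by $O(n)$ on this ball. Applied to the Hessian at $0$, the lemma then gives

$$\operatorname{Hess}\mathcal L(\xi)=n\left[\begin{pmatrix}\pi^2\rho/3&0\\0&G\end{pmatrix}+\tilde O(\eta+|\xi|)\right]. \tag{10}$$

The off-diagonal blocks vanish because $p$ is even. By convexity, $\mathcal L$ has a minimizer $\hat\xi=(\hat\tau,\hat\alpha)$ with $|\hat\xi|=\tilde O(\eta)$.

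For $|\tau|\le\frac12$, Lemma 3.2 and (3) give

$$\partial_\tau\sum_iv_i\,\sigma(-r(1+\tau)s_i)=\tilde O(\sqrt n+Ab). \tag{11}$$

Expand the equation $\partial_\alpha\mathcal L(\hat\tau,\hat\alpha)=0$ first in $\alpha$ and then in $\tau$. It becomes

$$n\big(G+\tilde O(\eta)\big)\hat\alpha=g+\tilde O\big(\eta(\sqrt n+Ab)\big).$$

Since $\Delta=\hat\alpha/|w|$ and $|w|=r(1+\tilde O(\eta))$, we obtain a deterministic description of the student.

**Lemma 5.1.** *On $\mathcal G$, whenever (9) and the estimates of Lemma 3.2 hold,*

$$N\Delta=\big(G^{-1}+\tilde O(\eta)\big)g+\tilde O\big(\eta(\sqrt n+Ab)\big),$$

*and $|\theta^+-\theta|=\tilde O((\sqrt n+b)/N)=\tilde O(h^{3/4})$.*

### 5.2 Mean and variance of a step

Write $g=W+Y$, where $W$ collects the balanced points and $Y$ the unbalanced ones. Put

$$U=\sum_{i\text{ unbalanced}}\big(e^{-rs_i/4}+\varepsilon_i\big),$$

so that $|Y|=\tilde O(U)$. Conditioning on the flipped points fixes $r$. The other points then contribute independent terms in $[0,1]$ to $U$, with total mean $O(AN/r^2)=O(Ab)$ by (3). The flipped points contribute at most twice a binomial variable of mean $O(Am)$. Hence

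$$\mathbb E[U;\mathcal G]=O(Am),\qquad \mathbb E[U^2;\mathcal G]=O(Am+A^2m^2). \tag{12}$$

**The mean on $\mathcal G$.** W.o.p. both $\hat\xi$ and $\hat\xi^\circ$ are $\tilde O(\eta)$. The function $\mathcal L^\circ-\mathcal L$ involves only unbalanced points. Its gradient at $0$ is $(0,2Y)$, and its Hessian is $\tilde O(U)$ on the ball above. Therefore

$$\partial_\xi\mathcal L(\hat\xi)-\partial_\xi\mathcal L(\hat\xi^\circ)=\partial_\xi(\mathcal L^\circ-\mathcal L)(\hat\xi^\circ)=(0,2Y)+\tilde O(\eta U).$$

By (10), $\hat\xi-\hat\xi^\circ=(0,2G^{-1}Y)/n+\tilde O(\eta U/n)$. The map $\xi\mapsto\alpha/|w|$ has derivative $(0,I)/r+O(|\xi|/r)$. Thus

$$N(\Delta-\Delta^\circ)=2G^{-1}Y+\tilde O(\eta U). \tag{13}$$

It remains to compute $\mathbb E[Y;\mathcal G]$. Condition again on the flipped points. Balanced terms have mean zero, so by (4) the unflipped part of $Y$ has conditional mean

$$-(1-K/N)\,b\,\nabla\log\rho+O(Ab/r).$$

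As $\mathbb E[b;\mathcal G]=(1+o(1))mM/2$, this part contributes $-\frac12mM\,\nabla\log\rho+o(Am)$.

The flipped part is $-\sum_{i\text{ unbalanced}}\varepsilon_iv_i\,\sigma(rs_i)$. Let $r_0\to\infty$ be the least value of $r$ on $\mathcal G$. Outside the negligible event $b>m\log^2N$, replacing $\sigma(rs_i)\mathbf 1_{\mathcal G}$ by $1$ changes a term by at most

$$|v_i|\big(e^{-r_0s_i}+\mathbf 1\{s_i<N^{-2/3}\}\big).$$

By (3), the total expected change is $o(Am)$. After the replacement the mean is $-\frac m2\mathbb Ev=-\frac m2\nabla M$. The two parts sum to $mGF+o(Am)$. By (5), (12) and (13),

$$\mathbb E[\Delta;\mathcal G]=hF+o(Ah)+O(N^{-2}).$$

**The second moment on $\mathcal G$.** The summands of $W$ carry independent symmetric signs, so their cross terms vanish. The flipped points contribute $O(m)$ to $\mathbb E[WW^\top;\mathcal G]$. Since $\int_0^\infty\sigma(-u)^2du=\log2-\frac12$, the others contribute conditionally $n\big((2\log2-1)G+o(1)\big)$.

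The bounds $\mathbb Eb\asymp m$ and $\mathbb Eb^2=O(m^2)$ give $\mathbb E\sqrt b\asymp\sqrt m$ by Hölder's inequality. It follows that $\mathbb E[|G^{-1}W|^2;\mathcal G]=(1+o(1))N^2V$, where

$$V(\theta)=\frac{(2\log2-1)\sqrt6}{\pi}\;\frac{\operatorname{tr}G^{-1}}{\sqrt\rho}\;\frac{\mathbb E\sqrt b}{N^{3/2}}\ \asymp\ \frac{\sqrt{Nm}}{N^2}. \tag{14}$$

By Lemma 5.1 and (12), the $L^2$ norm of $\Delta-G^{-1}W/N$ on $\mathcal G$ is $o(\sqrt V)+\tilde O(Ah)$. Bounding the cross term with $2xy\le x^2/\log N+y^2\log N$ gives

$$\mathbb E[|\Delta|^2;\mathcal G]=(1+o(1))V+\tilde O(A^2h^2).$$

**Outside $\mathcal G$.** If $K=0$, then (7) and (8) apply. The event $b>m\log^2N$ is negligible. The remaining event, $0<b<N^{-2/3}$, has probability $O(N^{-2/3})$, because the first flipped point must have $s<N^{-2/3}$.

On this event, Lemma 3.2 gives $\mathcal L(N^{5/6}\theta)=O(N^{1/6})$ w.o.p. Each training error costs at least $\log2$, and a separating student makes none. With (9), at most $CN^{1/6}$ points have $\theta^+\cdot z_i<0$. For large $C'$, every $B_j(C'N^{-5/6})$ contains more points than this w.o.p. So (6) gives $|\theta^+-\theta|=O(N^{-5/6})$. This event contributes $O(N^{-3/2})$ to the mean and $o(V)$ to the second moment.

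Collecting the cases gives the estimate for one round.

**Proposition 5.2.** *For $1\le m\le N^{1-\gamma}$,*

$$\mathbb E\Delta=hF+o(Ah)+O(N^{-3/2}),\qquad \mathbb E|\theta^+-\theta|^2=(1+o(1))V+\tilde O(A^2h^2),$$

*and $|\theta^+-\theta|=\tilde O(h^{3/4})$ w.o.p.*

### 5.3 The limiting flow

By (2) and Proposition 5.2, each increment has conditional mean $hF(\theta_t)+o(h)$. Truncate the increments at $h^{2/3}$. W.o.p. this changes none of the first $T/h$ increments, and it changes their conditional means negligibly.

By the maximal form of Azuma's inequality, the centered partial sums exceed a fixed $\delta'>0$ with probability at most $2d\exp(-c\delta'^2h^{-1/3}/T)$. This is negligible because $h\le N^{-\gamma}$. Gronwall's inequality for the Lipschitz field $F$ now gives the main result.

**Theorem 5.3 (Limiting flow).** *Under Assumption 3.1, let $1\le m\le N^{1-\gamma}$. For all fixed $T,\delta>0$, w.o.p. and uniformly in $\theta_0$,*

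$$\max_{t\le TN/m}\big|\theta_t-\Theta(mt/N)\big|\le\delta,\qquad\text{where}\quad \dot\Theta=-\frac M2\,G^{-1}\nabla\log(\rho M).$$

**Remark 5.4.** The number of random labels sets the speed, and the path is the same for $m=1$ as for $m=N^{0.99}$. The potential $J$ is the density at zero of the standardized score $\theta\cdot x/\mathbb E|\theta\cdot x|$. Unlike $\rho$ alone, it gives no advantage to a direction merely for having large variance.

## 6 Sample complexity and convergence rate

Let the true label $y$ be uniform on $\{\pm1\}$, and let $x\sim\mathcal N(y\mu,\Sigma)$ with $\mu\ne0$ and $\Sigma\succ0$. Put $\beta^2=\mu^\top\Sigma^{-1}\mu$. Write $\varphi,\Phi$ for the standard normal density and distribution function, and $\mathcal E(\theta)$ for the true error. The Bayes error is $\mathcal E^*=\Phi(-\beta)$.

**Whitening.** The logistic minimizer is equivariant under linear changes of coordinates. Outside negligible events, Proposition 5.2 uses the particular choice of separator only through (7) and (8). By Taylor's formula, these bounds survive the smooth map $\theta\mapsto\Sigma^{1/2}\theta/|\Sigma^{1/2}\theta|$. Hence Proposition 5.2 and Theorem 5.3 hold in whitened coordinates, and we may take $\Sigma=I$.

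**The flow.** Let $\psi$ be the angle between $\theta$ and $\theta^*=\mu/\beta$. Put $a=\beta\cos\psi$ and $\mu_\perp=\mu-a\theta$. Then

$$\rho=\varphi(a),\qquad M=2\varphi(a)+a(2\Phi(a)-1),\qquad G=\varphi(a)(I+\mu_\perp\mu_\perp^\top).$$

Substituting in (1) gives

$$F=\frac{\chi(a)}{2\varphi(a)(1+|\mu_\perp|^2)}\,\mu_\perp,\qquad \chi(a)=2a\varphi(a)+(a^2-1)(2\Phi(a)-1).$$

Since $\chi(0)=0$ and $\chi'(a)=2a(2\Phi(a)-1)$, we have $\chi(a)>0$ for $a>0$. So the flow decreases $\psi$ to zero from every $\psi<\pi/2$, that is, from every teacher better than chance. Near $\theta^*$ it satisfies $\dot\psi\sim-\lambda\psi$, where

$$\lambda=\frac{\beta\,\chi(\beta)}{2\varphi(\beta)}.$$

Fix such a teacher, an exponent $k$ and a small $\delta>0$. Choose $T$ so that the flow takes both $\psi_0$ and $\delta$ below $\delta/2$ by time $T$. Apply Theorem 5.3 to successive blocks of $t_0=\lceil T/h\rceil$ rounds. W.o.p., $\psi_t\le2\delta$ for all $t_0\le t\le N^k$.

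**Near the Bayes direction.** Here $q_-$ is a constant multiple of $e^{-|z|^2/2}\sinh(as)\sinh(\mu_\perp\cdot v)$, so $A\le C\psi$. Also $V(\theta)/V(\theta^*)\to1$ as $\psi\to0$, uniformly in $m$. This follows from

$$\big|\sqrt{b(\theta)}-\sqrt{b(\theta^*)}\big|^2\le|\theta-\theta^*|\sum_i\varepsilon_i|x_i| .$$

Let $D(\theta)=|\theta-\theta^*|^2$. By (2),

$$\mathbb ED(\theta^+)-D(\theta)=-2\,\theta^*\cdot\mathbb E\Delta+\cos\psi\;\mathbb E|\theta^+-\theta|^2 .$$

Insert Proposition 5.2. Since $\Delta\perp\theta$, the errors in $\mathbb E\Delta$ are multiplied by at most $\sin\psi$. They contribute $o(h\psi^2)+O(\psi N^{-3/2})$, and

$$\psi N^{-3/2}\le N^{-1/4}h\psi^2+N^{-7/4}=o(h\psi^2)+o(V).$$

Consequently, for any $\delta'>0$, if $\delta$ is small and $N$ is large, $u_t=\mathbb ED(\theta_t)$ satisfies

$$u_{t+1}=\big(1-(2\lambda\pm\delta')h\big)u_t+(1\pm\delta')V(\theta^*),\qquad t_0\le t<N^k. \tag{15}$$

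Here $\pm\delta'$ denotes a quantity of absolute value at most $\delta'$. Solving the recursion,

$$u_t=(1+O(\delta'))\frac{V(\theta^*)}{2\lambda h}+O\big(e^{-(2\lambda-\delta')h(t-t_0)}\big).$$

The first term has order $(Nm)^{-1/2}$. For small $\delta'$, it dominates once $ht\ge\kappa\log(Nm)$ with $\kappa>1/(4\lambda)$. Finally,

$$\mathcal E(\theta)-\mathcal E^*=\Phi(-a)-\Phi(-\beta)\sim\tfrac12\beta\varphi(\beta)D(\theta)\qquad(\psi\to0).$$

Substituting (14) and letting $\delta'\to0$ proves the following.

**Theorem 6.1 (Exact error).** *Fix a teacher with $\mathcal E(\theta_0)<\frac12$, a constant $\kappa>1/(4\lambda)$ and an exponent $k$. Let $b_m$ be a sum of $\operatorname{Bin}(m,\frac12)$ independent copies of $|\mathcal N(\beta,1)|$. For $1\le m\le N^{1-\gamma}$ and $\kappa\frac Nm\log(Nm)\le t\le N^k$,*

$$\mathbb E\,\mathcal E(\theta_t)-\mathcal E^*=(1+o(1))\,\frac{(d-1)(2\log2-1)\sqrt{6\varphi(\beta)}}{2\pi\chi(\beta)}\cdot\frac{\mathbb E\sqrt{b_m}}{m\sqrt N}\ \asymp\ \frac1{\sqrt{Nm}} .$$

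In this range, a final excess error $\epsilon$ corresponds to $Nm\asymp\epsilon^{-2}$. By (15), the contraction factor per round near the optimum is $1-(2\lambda+o(1))m/N$.

For comparison, $\mathcal E(\theta)-\mathcal E^*\ge c|\theta-\theta^*|^2$ on the whole sphere. Theorem 4.1 therefore shows that, for $m=0$ and any suboptimal teacher, the expected excess error stays above a positive constant at all times. One random label per round lowers it to order $N^{-1/2}$.

## 7 Reusing one pool

Now use the same $N$ inputs in every round. If $m=0$, then $\theta_1$ reproduces the labels of $\theta_0$, so $\theta_t=\theta_1$ for all $t\ge1$.

Let $m\ge N^\gamma$. Lemma 3.2 is uniform in $\theta$, so it applies even though $\theta_t$ depends on the pool. The same net argument gives $N^{-1}\sum_iz_i=M\theta+\nabla M+\tilde O(N^{-1/2})$, uniformly in $\theta$. The flips are fresh in each round. Hoeffding's inequality for sampling without replacement therefore gives, w.o.p. in each of the first $N^k$ rounds,

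$$b=\tfrac12mM+\tilde O(\sqrt m),\qquad \sum_i\varepsilon_iv_i=\tfrac12m\nabla M+\tilde O(\sqrt m). \tag{16}$$

Thus Lemma 5.1 applies with $n\asymp\bar n:=\sqrt{Nm}$.

**Many random labels.** By (4), (16) and Lemma 3.2,

$$g=mGF+o(m)+\tilde O(\sqrt{\bar n}).$$

If $m\ge N^{1/3+\gamma}$, the last term is $o(m)$. Every increment is then $hF(\theta_t)+o(h)$, and Gronwall's inequality gives the flow.

**Few random labels.** Let $d=2$ and $N^\gamma\le m\le N^{1/3-\gamma}$, so that $m\le N^{-3\gamma/4}\sqrt{\bar n}$. Identify $\theta^\perp$ with $\mathbb R$, oriented counterclockwise. Let $r_\theta$ be the value of $r$ at $b=mM(\theta)/2$, and define

$$S(\theta)=\sum_iv_i\,\sigma(-r_\theta s_i).$$

This function depends only on the pool. By (16), $r=r_\theta(1+\tilde O(m^{-1/2}))$. Lemma 5.1 and (11) then give, w.o.p. in each round,

$$N\Delta=S(\theta)/G(\theta)+o(\sqrt{\bar n}),\qquad |\theta^+-\theta|=\tilde O(\sqrt{\bar n}/N). \tag{17}$$

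Fix $\delta\in(0,1)$ and distinct directions $\vartheta_1,\dots,\vartheta_L$ in the open arc of length $\delta$ counterclockwise from $\theta_0$. The variables $S(\vartheta_j)$ have means $O(m)$ and variances of order $\bar n$. The third absolute moments of their summands total $O(\bar n)$. Their covariances are $O(m)$, because two transverse bands of width $1/r$ meet in area $O(r^{-2})$.

By Lyapunov's theorem, the variables $S(\vartheta_j)/\sqrt{\bar n}$ converge to independent centered Gaussians, with variances bounded below independently of $L$. So with probability at least $1-(1-c)^L-o(1)$, some $j$ has $S(\vartheta_j)\le-\sqrt{\bar n}$.

Put $\omega=\bar n^{3/4}/N$. For $|\theta-\vartheta_j|\le\omega$, a summand of $S(\theta)-S(\vartheta_j)$ has second moment $O(\omega)$. Indeed, a change of pseudo label contributes $O(\omega)$, and the smooth change contributes $O((r\omega)^2/r)=o(\omega)$. Bernstein's inequality and the net argument give, w.o.p. throughout this window,

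$$S(\theta)-S(\vartheta_j)=\tilde O(\bar n^{3/8})+O(m)=o(\sqrt{\bar n}).$$

By (17), every step from inside the window is clockwise, and every step is shorter than $\omega$. The iterates therefore cannot cross $\vartheta_j$ counterclockwise. The same argument gives a barrier on the other side of $\theta_0$. Letting $N\to\infty$ and then $L\to\infty$ completes the proof of our last result.

**Theorem 7.1 (Threshold for a reused pool).** *Under Assumption 3.1, run Algorithm 1 on one pool.*

1. *If $N^{1/3+\gamma}\le m\le N^{1-\gamma}$, the conclusion of Theorem 5.3 holds in every dimension.*
2. *If $d=2$ and $N^\gamma\le m\le N^{1/3-\gamma}$, then $\max_{t\le N^k}|\theta_t-\theta_0|\to0$ in probability, for every fixed $k$ and $\theta_0$.*

For Gaussian classes, the first case brings any teacher better than chance within any fixed distance of the Bayes error in $O(N/m)$ rounds. In the second case the error remains that of the teacher, up to $o(1)$, for every polynomial number of rounds.

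## 8 Conclusion and future work

The random labels of Min et al. change a single round very little, but for a linear logistic student they decide where the iteration goes. With fresh inputs, one random label per round produces a deterministic descent of $\rho M$. With a reused pool, about $N^{1/3}$ suffice, and in the plane this exponent cannot be lowered.

Our results are asymptotic in fixed dimension and concern two classes separated through the origin. We have not proved the second part of Theorem 7.1 for $d\ge3$ or for subpolynomial $m\ge1$. It would also be useful to identify what replaces $\rho M$ for nonlinear students.
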